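# Generalized Conjugate Directions: The Worst Case for a Given Spectrum and Product of Cosines

Claude

*Autonomous unpublished manuscript*

## *Abstract*

We study the generalized conjugate directions algorithm of Dennis and Turner on positive definite quadratics, in exact arithmetic. For the untruncated algorithm, we find the exact worst-case error for every Hessian and every number of steps, given a lower bound on the product of the cosines between the search directions and the gradients. The formula follows from an equivalence with preconditioned conjugate gradients. It also gives the worst asymptotic rate for spectra in any compact set of positive numbers, given a lower bound on the geometric mean of the cosines. For the algorithm with $m$ saved directions, we prove an $(m+1)$-step bound in which the mean of the $m+1$ largest eigenvalues replaces the largest one.

## *Key words*

Generalized conjugate directions, flexible conjugate gradients, angle condition, worst-case convergence, logarithmic potentials.

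## Introduction

We consider the minimization of

$$q(x)=\tfrac12x^THx-h^Tx,\qquad H\in\mathbb R^{n\times n}\ \text{symmetric positive definite (spd)},$$

by the Generalized Conjugate Directions (GCD) algorithm of Dennis and Turner (1986). At each step the algorithm accepts any direction that is not orthogonal to the gradient, and it minimizes $q$ over the span of all directions received so far. Conjugate gradients, generalized conjugate residuals, and untruncated flexible conjugate gradients are special cases.

Theorem 1 of Dennis and Turner says that the algorithm stops within $n$ steps, and that it minimizes over Krylov subspaces if the directions have a special form. Their Theorem 3 assumes that the cosine $\gamma_k$ between direction and gradient is always at least $\gamma$. It concludes that each step multiplies the $H$-norm of the error by at most $(1-\gamma^2/\kappa)^{1/2}$, where $\kappa$ is the condition number of $H$. Polynomial error analysis, which accounts for clusters and outliers in the spectrum, is left to the Krylov case.

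We extend that analysis to arbitrary directions. Let $\Gamma_k=\gamma_1\cdots\gamma_k$. We show that the sequences of $k$ iterates obtainable with $\Gamma_k\ge\Gamma$ are precisely those of preconditioned conjugate gradients (PCG) with a fixed spd preconditioner $M$ satisfying

$$\operatorname{tr}M-n-\log\det M\le2\log(1/\Gamma).$$

This gives our main result, Theorem 2: the exact worst-case error as a function of $k$, $\Gamma$, and all the eigenvalues of $H$. Theorems 3 and 4 give the resulting asymptotic rates. For example, let $H$ have only the eigenvalues $1$ and $\kappa$, with unrestricted multiplicities, and let the geometric mean of the cosines be at least $1/2$. Then the worst asymptotic rate corresponds to $\kappa^{2/3+o(1)}$ steps per digit, whereas one-step bounds give order $\kappa$. Theorem 5 treats the truncated algorithm.

The hypothesis $\Gamma_k\ge\gamma^k$ is weaker than that of Dennis and Turner, so our upper bounds hold under theirs. The exactness in Theorems 2–4 refers to the weaker hypothesis. We do not claim that the extremal runs have equal cosines.

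The closest earlier work concerns variable preconditioning; see Axelsson and Vassilevski (1991), Golub and Ye (1999), and Notay (2000). The idea of reading an untruncated run as PCG with an implicitly defined fixed preconditioner appears in Notay's analysis of small perturbations. Greenbaum (1989) similarly reads perturbed recurrences as exact ones for a nearby spectrum. What we add is the optimal such preconditioner, its exact divergence from the identity, and the converse statement, with no smallness assumption. The measure of divergence is essentially the function that Byrd and Nocedal (1989) used to control products of cosines in quasi-Newton methods. It is also closely related to the condition number of Kaporin (1994).

The sharp bound for one step is known; see Knyazev and Lashuk (2007) and de Klerk, Glineur and Taylor (2017). The sharp bound for exact gradients and a given spectrum is due to Greenbaum (1979). These are the cases $k=1$ and $\Gamma=1$ of Theorem 2. For flexible GMRES, Güttel and Nyman (2026a, 2026b) have obtained a sharp matrix-independent bound and a field-of-values bound. We know of no earlier exact multistep bound for inexact directions and an arbitrary spectrum.

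## The Generalized Conjugate Directions Algorithm

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$, so that $\kappa=\lambda_n/\lambda_1$, and assume $h\ne0$. Unmarked norms and orthogonality are Euclidean, and $\|x\|_H^2=x^THx$. We write

$$x^*=H^{-1}h,\qquad e_k=x^*-x_k,\qquad r_k=He_k,\qquad E_k=\|e_k\|_H/\|e_0\|_H.$$

*Generalized Conjugate Directions Algorithm*

> Set $x_0=0$. For $k=1,2,\dots$, as long as $r_{k-1}\ne0$:
>
> choose $d_k$ with $d_k^Tr_{k-1}\ne0$;
>
> let $x_k$ minimize $q$ on $sp\{p_1,\dots,p_{k-1},d_k\}$;
>
> set $p_k=x_k-x_{k-1}$.

The cosines of a run and their products are

$$\gamma_k=\frac{|d_k^Tr_{k-1}|}{\|d_k\|\,\|r_{k-1}\|},\qquad \Gamma_k=\gamma_1\cdots\gamma_k.$$

For steps after termination we put $x_k=x^*$ and $\gamma_k=1$.

We use the following facts from Theorem 1 of Dennis and Turner. Until termination, $V_k=sp\{p_1,\dots,p_k\}=sp\{d_1,\dots,d_k\}$ has dimension $k$, the $p_j$ are mutually $H$-conjugate, and $r_k\perp V_k$. The choice $d_k=M^{-1}r_{k-1}$ with $M$ spd is PCG. For that choice $V_k$ is the Krylov subspace

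$$K(M^{-1}h,M^{-1}H,k)=sp\{(M^{-1}H)^jM^{-1}h:\ 0\le j<k\},$$

and consequently

$$\|e_k\|_H=\min_{\pi\in\Pi_k}\|\pi(M^{-1}H)e_0\|_H. \tag{1}$$

Here $\Pi_k$ is the set of real polynomials of degree at most $k$ with $\pi(0)=1$.

For any run, let $u_j$ be a unit vector in $V_j$ orthogonal to $V_{j-1}$, where $V_0=\{0\}$. Put

$$\hat\gamma_j=|u_j^Tr_{j-1}|/\|r_{j-1}\|,\qquad\hat\Gamma_k=\hat\gamma_1\cdots\hat\gamma_k.$$

Since $d_j^Tr_{j-1}=(d_j^Tu_j)(u_j^Tr_{j-1})$, we have $\hat\gamma_j\ge\gamma_j$. Replacing each $d_j$ by $u_j$ leaves the iterates unchanged and turns $\gamma_j$ into $\hat\gamma_j$.

Finally, for $t>0$ and $M$ spd, define

$$c(t)=t-1-\log t,\qquad D(M)=\operatorname{tr}M-n-\log\det M.$$

Then $D(M)$ is the sum of $c$ over the eigenvalues of $M$. It is nonnegative and vanishes only at $M=I$.

Our first theorem shows that every run is a Krylov process, and measures how much preconditioning is needed to make it one.

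*Theorem 1:* Suppose that the GCD algorithm performs $k$ steps. Let $R$ be the orthogonal projector onto $V_k^\perp$, and let

$$M_k=R+\sum_{j=0}^{k-1}\frac{r_jr_j^T}{r_j^Tr_j}.$$

- (i) $M_k$ is spd, and PCG with preconditioner $M_k$ produces the same $x_1,\dots,x_k$. In particular, $V_j=K(M_k^{-1}h,M_k^{-1}H,j)$ for $j\le k$.
- (ii) $D(M_k)=2\log(1/\hat\Gamma_k)\le2\log(1/\Gamma_k)$.
- (iii) If PCG with an spd preconditioner $M$ produces $x_1,\dots,x_k$, then $D(M)\ge D(M_k)$, with equality only for $M=M_k$.

Conversely,

- (iv) if PCG with any spd preconditioner $M$ performs $k$ steps, then its iterates are those of a GCD run with $2\log(1/\Gamma_k)\le D(M)$.

*Proof:*

PCG with preconditioner $M$ produces $x_1,\dots,x_k$ if and only if

$$M^{-1}r_{j-1}\in V_j\qquad(1\le j\le k). \tag{2}$$

Necessity holds because the iterates determine the spaces $V_j$. For sufficiency, $r_{j-1}^TM^{-1}r_{j-1}>0$ shows that $M^{-1}r_{j-1}\notin V_{j-1}$. Thus (2) gives $V_j=V_{j-1}+sp\{M^{-1}r_{j-1}\}$, and the iterates agree by induction.

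Complete $u_1,\dots,u_k$ to an orthogonal matrix $U=[u_1,\dots,u_n]$, and set

$$Z=[z_1,\dots,z_n]=\left[\frac{r_0}{\|r_0\|},\dots,\frac{r_{k-1}}{\|r_{k-1}\|},u_{k+1},\dots,u_n\right].$$

Because $r_{j-1}\perp V_{j-1}$, the matrix $U^TZ$ is lower triangular, with diagonal $\pm\hat\gamma_1,\dots,\pm\hat\gamma_k,1,\dots,1$. Hence $|\det Z|=\hat\Gamma_k>0$, and $z_{j+1},\dots,z_n$ span $V_j^\perp$ for each $j\le k$.

Condition (2) therefore says that $z_i^TM^{-1}z_j=0$ whenever $j\le k$ and $i>j$. Equivalently, $M=ZCZ^T$, where the spd matrix $C$ is the direct sum of a diagonal block of order $k$ and an arbitrary block of order $n-k$.

The matrix $Z^TZ$ has unit diagonal, and its trailing block of order $n-k$ is the identity. For such $C$ it follows that

$$\operatorname{tr}M=\operatorname{tr}(CZ^TZ)=\operatorname{tr}C,\qquad \det M=\hat\Gamma_k^2\det C.$$

Therefore

$$D(M)=D(C)+2\log(1/\hat\Gamma_k).$$

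Since $M_k=ZZ^T$ corresponds to $C=I$, this proves (i)–(iii). For (iv), apply (ii) and (iii) to the PCG run, and replace its directions by the $u_j$. •

To obtain an error bound, define for positive numbers $\theta_0,\dots,\theta_k$, which we call nodes,

$$G(\theta_0,\dots,\theta_k)=\min_{\pi\in\Pi_k}\max_j|\pi(\theta_j)|.$$

This is zero if two nodes coincide. For distinct nodes, Lagrange interpolation shows that the only constraint on the values $\pi(\theta_j)$ is $\sum_j\ell_j\pi(\theta_j)=1$, where $\ell_j$ is defined below. This gives the formula of Greenbaum (1979):

$$G=\Big(\sum_{j=0}^k|\ell_j|\Big)^{-1},\qquad\ell_j=\prod_{i\ne j}\frac{\theta_i}{\theta_i-\theta_j}. \tag{3}$$

For $1\le k<n$ and $0<\Gamma\le1$, let

$$\Phi_k(\Gamma)=\max\Big\{G(\theta_0,\dots,\theta_k):\ \sum_{j=0}^kc(\lambda_{i_j}/\theta_j)\le2\log(1/\Gamma)\Big\}, \tag{4}$$

where the maximum is over positive nodes and indices $1\le i_0<\dots<i_k\le n$. It is attained, since the feasible set is compact and $G$ is upper semicontinuous. By the rearrangement inequality, the nodes may be taken in nondecreasing order.

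We can now state the main result.

*Theorem 2:* Let $H$ be spd, $1\le k<n$, and $0<\Gamma\le1$.

- (i) Every GCD run with $\Gamma_k\ge\Gamma$ satisfies $E_k\le\Phi_k(\Gamma)$.
- (ii) For this same $H$, there are a vector $h$ and a GCD run with $\Gamma_k\ge\Gamma$ and $E_k=\Phi_k(\Gamma)$.

*Proof:*

For (i) we may assume $E_k>0$. Let $\vartheta_1\le\dots\le\vartheta_n$ be the eigenvalues of $M_k^{-1}H$. The trace of a product of two spd matrices is at least the sum of the products of their oppositely ordered eigenvalues (Ruhe, 1970). Applied to $H$ and $H^{-1/2}M_kH^{-1/2}$, this gives $\operatorname{tr}M_k\ge\sum_i\lambda_i/\vartheta_i$. Also $\det M_k=\prod_i\lambda_i/\vartheta_i$. By Theorem 1,

$$\sum_{i=1}^nc(\lambda_i/\vartheta_i)\le D(M_k)\le2\log(1/\Gamma).$$

Since $c\ge0$, any $k+1$ of the $\vartheta_i$ are feasible in (4). Thus any $k+1$ of the convex sets

$$\{\pi\in\Pi_k:\ |\pi(\vartheta_i)|\le\Phi_k(\Gamma)\},\qquad1\le i\le n,$$

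have a common point. The affine space $\Pi_k$ has dimension $k$, so by Helly's theorem all $n$ sets have a common point. The matrix $M_k^{-1}H$ is self-adjoint in the $H$ inner product. Theorem 1(i) and (1) now give (i).

For (ii), if $\Phi_k(\Gamma)=0$, take ordinary conjugate gradients and apply (i). Otherwise take a maximizer in (4); its nodes are distinct. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $H$ for $\lambda_1,\dots,\lambda_n$. Define

$$Mv_{i_j}=(\lambda_{i_j}/\theta_j)\,v_{i_j}\qquad(0\le j\le k),$$

and $Mv_i=v_i$ for the other indices. Then $D(M)\le2\log(1/\Gamma)$. The weights $w_j=\Phi_k(\Gamma)|\ell_j|$ sum to one. Choose $h=Hx^*$ with

$$x^*=\sum_{j=0}^k(w_j/\lambda_{i_j})^{1/2}v_{i_j}.$$

Then $\|e_0\|_H=1$, and for every $\pi\in\Pi_k$,

$$\|\pi(M^{-1}H)e_0\|_H=\Big(\sum_jw_j\pi(\theta_j)^2\Big)^{1/2}\ge\sum_jw_j|\pi(\theta_j)|\ge\Phi_k(\Gamma).$$

So PCG with preconditioner $M$ performs $k$ steps and has $E_k\ge\Phi_k(\Gamma)$. By Theorem 1(iv), its iterates come from a GCD run with $\Gamma_k\ge\Gamma$. Part (i) gives equality. •

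Three special cases recover known results. In the table, $\sigma=(\kappa-1)/(\kappa+1)$ and $\varepsilon=(1-\Gamma^2)^{1/2}$.

| Case | $\Phi_k(\Gamma)$ | Known as |
|---|---|---|
| $\Gamma=1$ | $\max G(\lambda_{i_0},\dots,\lambda_{i_k})$ | Greenbaum's worst case for conjugate gradients |
| $k=1$ | $(\sigma+\varepsilon)/(1+\sigma\varepsilon)$ | the sharp bound for one inexact line search |
| $H=\lambda I$ | $(1-\Gamma^{2/k})^{k/2}$ | the rate in the example of Knyazev and Lashuk |

For the second row, fix the ratio of the two numbers $\lambda_{i_j}/\theta_j$. The sum in (4) is then least when they add to $2$, so the optimal values are $1\pm\varepsilon$. In the third row, the upper bound follows from the corollary below. It is attained by taking each $d_j$ orthogonal to $V_{j-1}$, with cosine $\Gamma^{1/k}$.

Theorem 2 is never weaker than the repeated one-step bound. Indeed, step $j$ of a run does at least as well as a line search along $d_j$, so $E_k\le\prod_j\Phi_1(\gamma_j)$. The second row shows that $\log\Phi_1(\gamma)$ is an increasing concave function of $\log(1/\gamma)$. Hence $\Phi_k(\gamma^k)\le\Phi_1(\gamma)^k$.

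The following consequence is less precise than (4), but it has the form of the bound of Dennis and Turner.

*Corollary:* If $0\le l<k<n$, then every GCD run satisfies

$$E_k^2\le\left[1-\lambda_1\left(\frac{\Gamma_k^2}{\lambda_{n-k+1}\cdots\lambda_{n-l}}\right)^{1/(k-l)}\right]^{k-l}. \tag{5}$$

*Proof:*

We may assume $E_k>0$. First let $l=0$, and put $\alpha_j=u_j^Tp_j$ and $U_k=[u_1,\dots,u_k]$. Conjugacy and orthogonality give

$$\prod_{j=1}^k\|p_j\|_H^2=\det(U_k^THU_k)\prod_{j=1}^k\alpha_j^2,\qquad\|p_j\|_H^2=p_j^Tr_{j-1}=\alpha_ju_j^Tr_{j-1}.$$

Eliminate the $\alpha_j$, and put $t_j=\|p_j\|_H^2/\|e_{j-1}\|_H^2$. By eigenvalue interlacing and the inequality $\|r_{j-1}\|^2\ge\lambda_1\|e_{j-1}\|_H^2$,

$$\prod_{j=1}^kt_j=\frac{\hat\Gamma_k^2}{\det(U_k^THU_k)}\prod_{j=1}^k\frac{\|r_{j-1}\|^2}{\|e_{j-1}\|_H^2}\ge\frac{\Gamma_k^2\lambda_1^k}{\lambda_{n-k+1}\cdots\lambda_n}.$$

Two applications of the arithmetic-geometric mean inequality give

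$$E_k^2=\prod_j(1-t_j)\le\Big[1-\big(\textstyle\prod_jt_j\big)^{1/k}\Big]^k,$$

which proves (5) for $l=0$.

For ordered nodes, multiplication of a polynomial by $1-t/\theta_k$ shows that $G(\theta_0,\dots,\theta_k)\le G(\theta_0,\dots,\theta_{k-1})$. Remove the last $l$ nodes in this way. The remaining indices in (4) are at most $n-l$. Hence $\Phi_k(\Gamma_k)$ is at most the value of $\Phi_{k-l}(\Gamma_k)$ for the matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_{n-l})$. By Theorem 2(ii), that value is attained by a run, and the case $l=0$ applies to this run. •

With $l=0$, the largest eigenvalue in the bound of Dennis and Turner is replaced by the geometric mean of the $k$ largest. This case uses a volume argument of the kind applied to greedy algorithms by DeVore, Petrova and Wojtaszczyk (2013) and by Li and Siegel (2024). With $l>0$, the $l$ largest eigenvalues disappear from the bound, however large they are.

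## Asymptotic Rates

For exact gradients, the rate associated with a spectral set is given by potential theory; see Driscoll, Toh and Trefethen (1998). We now find the corresponding rate for inexact directions.

Let $\Sigma\subset(0,\infty)$ be nonempty and compact, let $0<\gamma<1$, and put

$$\beta=2\log(1/\gamma),\qquad c_\Sigma(\theta)=\min_{\lambda\in\Sigma}c(\lambda/\theta).$$

The function $c_\Sigma$ is continuous. It grows like $1/\theta$ at zero and like $\log\theta$ at infinity. For a finite positive measure $\mu$ on $(0,\infty)$ with $\int c_\Sigma\,d\mu<\infty$, define

$$P_\mu(z)=\int\log|1-z/\theta|\,d\mu(\theta),\qquad J(\mu)=\inf_{x>0}P_\mu(x).$$

The value $-\infty$ is allowed. Let $W_k$ be the supremum of $E_k$ over all dimensions, all $H$ with eigenvalues in $\Sigma$, all $h\neq0$, and all GCD runs with $\Gamma_k\ge\gamma^k$.

*Theorem 3:* For $\Sigma$ and $\gamma$ as above, the limit $\rho(\Sigma,\gamma)=\lim_{k\to\infty}W_k^{1/k}$ exists, and

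$$\log\rho(\Sigma,\gamma)=\sup\Big\{J(\mu):\ \mu\text{ is a probability measure},\ \int c_\Sigma\,d\mu\le\beta\Big\}. \tag{6}$$

*Proof:*

By Theorem 2, $W_k$ is the maximum of $G(\theta_0,\dots,\theta_k)$ subject to $\sum_jc_\Sigma(\theta_j)\le k\beta$.

We first bound $W_k$ from above. For distinct nodes, partial fractions give

$$\prod_j(1-z/\theta_j)^{-1}=\sum_j\ell_j(1-z/\theta_j)^{-1}.$$

If $z$ is not real, then $|1-z/\theta|\ge|\operatorname{Im}z|/|z|$ for all $\theta>0$. By (3),

$$G(\theta_0,\dots,\theta_k)\le\frac{|z|}{|\operatorname{Im}z|}\prod_j|1-z/\theta_j|. \tag{7}$$

Let $\mu_k$ be the normalized counting measure of a maximizing set of nodes. Since $\int c_\Sigma\,d\mu_k\le\beta$, these measures are tight. Choose a subsequence that realizes $\limsup k^{-1}\log W_k$ and converges weakly to a probability measure $\mu$. Then $\int c_\Sigma\,d\mu\le\beta$.

For nonreal $z$, the function $\log|1-z/\theta|$ is continuous in $\theta$ and is $o(c_\Sigma(\theta))$ at zero and at infinity. It is therefore uniformly integrable, and $P_{\mu_k}(z)\to P_\mu(z)$ along the subsequence. Thus (7) gives

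$$\limsup k^{-1}\log W_k\le P_\mu(x+iy)\qquad(x,y>0).$$

Let $y\downarrow0$, using monotone convergence, and take the infimum over $x$. The right side becomes $J(\mu)$.

For the lower bound, let $\mu$ be a probability measure with $\int c_\Sigma\,d\mu<\beta$ and $J(\mu)>-\infty$. It has no atoms. Let $Q$ be its quantile function, let $N=k+1$, and take

$$\theta_j=Q\big((j+\tfrac12)/N\big),\qquad0\le j\le k.$$

The nodes are distinct, and the interval between consecutive nodes has measure $1/N$.

The function $c_\Sigma\circ Q$ on $(0,1)$ is integrable, locally bounded, and continuous almost everywhere. It is monotone near any endpoint at which it is unbounded. Its midpoint sums therefore converge to its integral, so the nodes are feasible for large $k$.

Fix $j$, and let $f(\theta)=\log|1-\theta_j/\theta|$. This function decreases on $(0,\theta_j)$. It increases and is negative on $(\theta_j,\infty)$. For $i\ne j$, compare $f(\theta_i)$ with its mean over the interval between $\theta_i$ and the next node toward $\theta_j$. This gives

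$$-\log|\ell_j|=\sum_{i\ne j}f(\theta_i)\ge N\int_{[\theta_0,\theta_k]}f\,d\mu\ge N\big(J(\mu)-\delta_k\big),$$

where

$$0\le\delta_k=\int_{\theta<\theta_0}\log(\theta_k/\theta)\,d\mu\le\int_{\theta>\theta_k}\log\theta\,d\mu-\int_{\theta<\theta_0}\log\theta\,d\mu.$$

Here we used that both tails have measure $1/(2N)$. Since $\log\theta$ is integrable, $\delta_k\to0$. By (3), $W_k\ge N^{-1}e^{N(J(\mu)-\delta_k)}$, and so $\liminf k^{-1}\log W_k\ge J(\mu)$.

If $\int c_\Sigma\,d\mu=\beta$, let $\mu_0$ be uniform on an interval about a point of $\Sigma$, so short that $\int c_\Sigma\,d\mu_0<\beta$. Apply the preceding argument to $(1-t)\mu+t\mu_0$. Since $J$ is concave and $J(\mu_0)$ is finite, letting $t\downarrow0$ finishes the proof. •

With two distinct eigenvalues, conjugate gradients stops in two steps. With inexact directions, the one-step bound allows order $\kappa$ steps per digit. The next theorem shows that the worst case is an intermediate power of $\kappa$. Let

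$$\psi(b)=(1+b)\log(1+b)-b\log b,\qquad b>0.$$

This function increases from $0$ to $\infty$, and $\psi(b)\ge\log b$.

*Theorem 4:* Fix $0<\gamma<1$, and let $b_0$ solve $\psi(b_0)=2\log(1/\gamma)$. As $\kappa\to\infty$,

$$\log\frac1{\rho(\{1,\kappa\},\gamma)}=\kappa^{-s+o(1)},\qquad s=\frac{2b_0}{1+2b_0}\in(0,1).$$

In particular, $\gamma=1/2$ gives $b_0=1$ and $s=2/3$.

*Proof:*

We begin with two inequalities for $J$. For any $\lambda>0$ and $0<\gamma'<1$, (5) gives $\rho(\{\lambda\},\gamma')^2\le1-\gamma'^2$. By Theorem 3, a probability measure $\mu$ with $v=\int c(\lambda/\theta)\,d\mu$ therefore satisfies $2J(\mu)\le\log(1-e^{-v})$. If $v=0$, both sides are $-\infty$. The maximum of $b\log(1-e^{-v})-v$ over $v>0$ is $-\psi(b)$. Hence

$$2bJ(\mu)\le\int\big(c(\lambda/\theta)-\psi(b)\big)\,d\mu\qquad(b,\lambda>0). \tag{8}$$

By homogeneity, (8) holds for measures of any finite mass.

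Next, if $\Delta\subset(0,X]$ is an interval, then

$$J(\mu)\le J(\mu|_\Delta)+\int_{\theta\notin\Delta}\max\{0,\log(X/\theta)\}\,d\mu. \tag{9}$$

Indeed, $P_{\mu|_\Delta}$ is nondecreasing on $[X,\infty)$, so its infimum may be taken over $0<x\le X$. For these $x$ we have $|1-x/\theta|\le\max\{1,X/\theta\}$.

*Upper bound on $\rho$.* Let $\Sigma=\{1,\kappa\}$, and let $\mu$ be feasible in (6). Put $\theta^*=(\kappa-1)/\log\kappa$. Then $c_\Sigma(\theta)$ equals $c(1/\theta)$ for $\theta\le\theta^*$ and $c(\kappa/\theta)$ for $\theta\ge\theta^*$. Fix $b>b_0$, and define $a$, $X$, and $w$ by

$$a=1+2b,\qquad X=\kappa e^{1+\psi(b)},\qquad w^a=X^{2b}e^{1+\psi(b)}.$$

Thus $w$ is a constant multiple of $\kappa^{2b/a}$, and $w<\theta^*<X$ for large $\kappa$.

Use (9) with $\Delta=(\theta^*,X]$, followed by (8) with $\lambda=\kappa$. This gives

$$2bJ(\mu)\le\int_{(\theta^*,X]}\big(c_\Sigma-\psi(b)\big)\,d\mu+2b\int_{(0,\theta^*]}\log(X/\theta)\,d\mu.$$

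Now use (9) with $\Delta=(0,w]$ and with $w$ in place of $X$. Follow it by (8) with $\lambda=1/a$ and with $aw$ in place of $b$. Multiplying by $a$ and using $\psi(aw)\ge\log(aw)$, we obtain

$$2a^2wJ(\mu)\le\int_{(0,w]}\big(1/\theta+a\log(\theta/w)\big)\,d\mu.$$

Add these two inequalities. We claim that the combined integrand is everywhere at most $c_\Sigma-\psi(b)$. On $(0,\theta^*]$ this follows from the identity

$$\big(1/\theta+a\log(\theta/w)\big)+2b\log(X/\theta)=c(1/\theta)-\psi(b),$$

whose first term is positive for $\theta>w$. On $(\theta^*,X]$ there is equality. For $\theta>X$ the integrand is zero, and $c_\Sigma(\theta)\ge\log(\theta/\kappa)-1\ge\psi(b)$. Therefore

$$\log(1/\rho)\ge\frac{\psi(b)-\beta}{2b+2a^2w}\ge C\kappa^{-2b/(1+2b)},$$

where $C>0$ depends only on $b$ and $\gamma$. Since $b>b_0$ was arbitrary, this proves one half of the theorem.

*Lower bound on $\rho$.* We use some standard facts of potential theory (Ransford, 1995). A finite union $S$ of nondegenerate compact intervals has an equilibrium probability measure $\omega_S$ and a Green function

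$$g_S(x)=\int\log|x-\theta|\,d\omega_S(\theta)-\log\operatorname{cap}S,$$

which is nonnegative and vanishes on $S$. For $S\subset(0,\infty)$ it follows that $J(\omega_S)=-g_S(0)$. If $S'\subset S$ is another such set, then

$$\operatorname{cap}S'\le\operatorname{cap}S,\qquad g_S\le g_{S'},\qquad\omega_S|_{S'}\le\omega_{S'}.$$

For $S=[A,B]$ with $A>0$,

$$\int\frac{d\omega_S}{\theta}=\frac1{\sqrt{AB}},\qquad\int\log\theta\,d\omega_S=2\log\frac{\sqrt A+\sqrt B}2,\qquad g_S(0)=\log\frac{\sqrt B+\sqrt A}{\sqrt B-\sqrt A}.$$

Fix $0<s'<s$. Now put $w=\kappa^{s'}$, $L=\log\kappa$, and $\xi=(b_0/(1+b_0))^{1/2}$. For large $\kappa$, let $S$ be the union of the disjoint intervals

$$S_1=[L^2/w,\ w],\qquad S_2=\Big[\kappa\,\frac{1-\xi}{1+\xi},\ \kappa\,\frac{1+\xi}{1-\xi}\Big].$$

The formulas for an interval give

$$\int\frac{d\omega_{S_1}}\theta=\frac1L,\qquad\int c(\kappa/\theta)\,d\omega_{S_2}=\log(1+b_0),\qquad g_{S_2}(0)=\tfrac12\log(1+1/b_0).$$

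Let $\alpha=\omega_S(S_1)$. The measure $\omega_{S_2}-\omega_S|_{S_2}$ is positive and has mass $\alpha$. For $x\in S_1$ we therefore have

$$\begin{aligned}\log\operatorname{cap}S_2\le\log\operatorname{cap}S&=\int\log|x-\theta|\,d\omega_S\\&\le\alpha\log w+\int\log\theta\,d\omega_{S_2}-\alpha\log(\min S_2).\end{aligned}$$

Thus $\alpha\log\big((\min S_2)/w\big)\le g_{S_2}(0)$. It follows that

$$\begin{aligned}\int c_\Sigma\,d\omega_S&\le\frac1L+\alpha\log w+\log(1+b_0)\\&\le\frac{s'}{2(1-s')}\log(1+1/b_0)+\log(1+b_0)+o(1).\end{aligned}$$

Since $s'/(2(1-s'))<b_0$, the last expression is less than $\psi(b_0)=\beta$ for large $\kappa$. So $\omega_S$ is feasible in (6), and

$$\log(1/\rho)\le g_S(0)\le g_{S_1}(0)=\log\frac{w+L}{w-L}=\kappa^{-s'+o(1)}.$$

Let $s'\uparrow s$. •

## The Truncated Generalized Conjugate Directions Algorithm

The algorithm GCD($m$) saves only the last $m$ steps. With $\tau=\max(k-m,1)$, its iterate $x_k$ minimizes $q$ on

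$$x_{k-1}+sp\{p_\tau,\dots,p_{k-1},d_k\}.$$

Hence $r_k$ is orthogonal to $d_k$ and to $p_\tau,\dots,p_k$. Since $Hp_k=r_{k-1}-r_k$, any $m+1$ consecutive steps are mutually $H$-conjugate.

The proof of Theorem 1 needs full orthogonality and does not apply here. Local conjugacy is still enough to improve Theorem 3 of Dennis and Turner, whose constant does not depend on $m$. Define

$$\kappa_m=\frac{\lambda_{n-m}+\dots+\lambda_n}{(m+1)\lambda_1}\le\kappa.$$

*Theorem 5:* Let $H$ be spd and $0\le m\le n-2$.

- (i) In any GCD($m$) run and for any $k\ge0$, let $\bar\gamma$ be the arithmetic mean of $\gamma_{k+1},\dots,\gamma_{k+m+1}$. Then
$$\|e_{k+m+1}\|_H\le\big(1-\bar\gamma^2/\kappa_m\big)^{(m+1)/2}\|e_k\|_H.$$
- (ii) For this same $H$, no smaller constant can replace $\kappa_m$ in (i). More precisely, for $0<\gamma<\kappa^{-1/2}$ there are runs with every cosine equal to $\gamma$ such that, for each fixed $k>m$,
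$$\|e_k\|_H^2/\|e_{k-1}\|_H^2=1-\gamma^2/\kappa_m+o(\gamma^2)\qquad(\gamma\to0).$$

*Proof:*

For (i) we may assume $e_{k+m+1}\ne0$. Since $r_j\perp d_j$, we have $d_j^THp_j=d_j^Tr_{j-1}$, and so $\|Hp_j\|\ge\gamma_j\|r_{j-1}\|$. Put $\nu_j=\|Hp_j\|^2/\|p_j\|_H^2$. Then

$$t_j:=\frac{\|p_j\|_H^2}{\|e_{j-1}\|_H^2}\ge\frac{\lambda_1\gamma_j^2}{\nu_j}.$$

For $k<j\le k+m+1$, the $\nu_j$ are Rayleigh quotients of $H$ at the mutually orthogonal vectors $H^{1/2}p_j$. Their sum is therefore at most $\lambda_{n-m}+\dots+\lambda_n$. By the Cauchy–Schwarz inequality,

$$\sum_jt_j\ge\lambda_1\frac{(\sum_j\gamma_j)^2}{\sum_j\nu_j}\ge(m+1)\frac{\bar\gamma^2}{\kappa_m}.$$

Over these steps the squared error is multiplied by $\prod_j(1-t_j)$. The arithmetic-geometric mean inequality gives (i).

For (ii), let $v_1,\dots,v_n$ be orthonormal eigenvectors as before. Put $Y=sp\{v_{n-m},\dots,v_n\}$, $f_0=v_1/\sqrt{\lambda_1}$, and $h=Hf_0$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. Hence $Y$ has an $H$-orthonormal basis $y_1,\dots,y_{m+1}$ with $\|Hy_j\|^2=\lambda_1\kappa_m$ for every $j$.

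For angles $\eta_k\in(0,\pi/2)$ to be chosen, define recursively

$$f_k=\cos\eta_k\,f_{k-1}-\sin\eta_k\,y_k,\qquad y_{k+m+1}=\sin\eta_k\,f_{k-1}+\cos\eta_k\,y_k.$$

At each stage $f_k,y_{k+1},\dots,y_{k+m+1}$ are $H$-orthonormal. Set $e_k=(\prod_{j\le k}\cos\eta_j)f_k$ and $x_k=f_0-e_k$. Then

$$p_k=\|e_{k-1}\|_H\sin\eta_k\,y_{k+m+1},$$

so $r_k$ is orthogonal to $p_\tau,\dots,p_k$. Let $d_k$ be the component of $y_{k+m+1}$ orthogonal to $p_\tau,\dots,p_{k-1}$. The $x_k$ are then the GCD($m$) iterates for these directions, and

$$\gamma_k=\frac{\sin\eta_k}{\|d_k\|\,\|Hf_{k-1}\|}\ge\frac{\sin\eta_k}{\sqrt\kappa}. \tag{10}$$

The cosine $\gamma_k$ depends continuously on $\eta_k$ and tends to zero with it. We can therefore choose the angles successively so that $\gamma_k=\gamma$, and then $\sin\eta_k\le\gamma\sqrt\kappa$.

Fix $k>m$ and let $\gamma\to0$. Then $f_{k-1}\to f_0$, and $y_{k+1},\dots,y_{k+m+1}$ tend to a cyclic permutation of $y_1,\dots,y_{m+1}$. Thus $\|d_k\|$ tends to the distance from one of these basis vectors, $y_i$, to the span of the others.

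The vector $Hy_i$ lies in $Y$, is orthogonal to that span, and satisfies $y_i^THy_i=1$. The distance is therefore $1/\|Hy_i\|=(\lambda_1\kappa_m)^{-1/2}$. Since $\|Hf_0\|^2=\lambda_1$, (10) gives $\sin^2\eta_k/\gamma^2\to1/\kappa_m$. Finally, $\|e_k\|_H^2/\|e_{k-1}\|_H^2=1-\sin^2\eta_k$. •

## Conjugate Directions in Quadratic Programming

Dennis and Turner also minimize $q$ subject to $Ax=0$, assuming that the symmetric matrix $H$ is positive definite on the nullspace of $A$. Their algorithm projects each direction onto that nullspace. If the columns of $B$ form an orthonormal basis for the nullspace, this is the GCD algorithm for $B^THB$ and $B^Th$, with directions $B^Td_k$. All our results therefore apply, with the eigenvalues of $B^THB$ and with the cosines between the projected directions and the projected gradients.
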